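# Adam at the Edge of Stability on General Objectives: A Period-Two Law, Gradient Reversal, and a Dimension Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Fong and Yang observed that full-batch Adam keeps its active curvature near the threshold 2 while consecutive gradients point in opposite directions. With momentum, their proofs cover rank-one and diagonal quadratics. We prove a *period-two law* for every twice continuously differentiable objective and every momentum $\beta_1<1$. Outside a set of steps whose size we bound, the gradient repeats after two steps, and the curvature along the step, the angle between consecutive momenta and the progress in the loss determine one another.

We deduce a dichotomy for smooth objectives that have nondegenerate critical points or satisfy the Polyak–Łojasiewicz inequality. Suppose that $\beta_2$ is close to 1 and, for non-quadratic objectives, that the learning rate is small. Then every trajectory spends all but a small fraction of its steps either at the edge with a reversed gradient, or with an exponentially small gradient. How close $\beta_2$ must be to 1 necessarily depends on the dimension. In dimension $O(1/(1-\beta_2))$ we construct strongly convex quadratics with orbits whose consecutive gradients are nearly orthogonal. At Adam's default parameters, their active curvature stays below $0.62$ forever.

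## 1 Introduction

Adam (Kingma and Ba, 2015) trains neural networks at an *edge of stability* (EoS): its preconditioned sharpness settles near the stability threshold of the linearized update (Cohen et al., 2022). Fong and Yang (2026) refined this picture in two ways. They found that the quantity held at the threshold is the *active curvature*, which is measured along the preconditioned gradient. They also found that the edge comes with *gradient reversal*, in models ranging from small fully connected networks to GPT-2.

Their theory explains part of this. With momentum, it treats rank-one quadratics and diagonal quadratics, the latter only in dimension two for the lower bound. Without momentum, it treats general objectives. The conclusions say that the curvature cannot stay on one side of a level forever, and they do not say how much time is spent near that level. Extending the momentum analysis beyond quadratics is left open. We ask: *must Adam, with momentum and on a general objective, spend most of its steps at the edge with a reversed gradient?*

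Our answer rests on the symmetry of the Hessian. Symmetry makes a discrete Wronskian of the momentum sequence contract by the factor $\beta_1$ at each step. Hence, unless the momentum is collapsing geometrically, the logarithm of its norm is almost convex in time. Every failure of the momentum direction to repeat after two steps adds convexity. A convex sequence with bounded range must be nearly flat at most times. Only changes in the preconditioner or the Hessian, or errors in the gradient, can undo this, and Adam's preconditioner changes slowly on average.

We make three contributions.

- **A period-two law (Theorem 3.1).** We bound the number of steps that fail to have period two, for any objective and any trajectory. The constant depends only on $\beta_1$, and gradient errors are allowed.
- **The edge on general objectives (Theorems 3.3 and 3.4).** Most steps of every trajectory are either at the edge with a reversed gradient or exponentially close to stationarity. Under the Polyak–Łojasiewicz (PL) inequality, reversing steps have positive upper density unless the trajectory converges linearly.
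- **A dimension barrier (Theorem 4.1).** These conclusions fail in dimension $O(1/(1-\beta_2))$. At default parameters, the active curvature on a strongly convex quadratic can be any constant in $[0.62,\infty)$.

## 2 Setup and stability quantities

**Adam.** Let $f\in C^2(\mathbb R^d)$ and $g_t=\nabla f(x_t)$. We study the uncorrected recursion

$$
\begin{aligned}
m_{t+1}&=\beta_1m_t+(1-\beta_1)G_t, & v_{t+1}&=\beta_2v_t+(1-\beta_2)G_t\odot G_t,\\
x_{t+1}&=x_t-\eta D_t^{-1}m_{t+1}, & D_t&=\operatorname{diag}(\sqrt{v_{t+1}}+\varepsilon).
\end{aligned}
$$

Here $0\le\beta_1<1$, $0<\beta_2<1$ and $\eta,\varepsilon>0$. The initial state is arbitrary, with $v_0\ge0$. The input is $G_t=g_t+\xi_t$. The errors $\xi_t$ are arbitrary in Theorem 3.1 and zero in all other results of the main text.

We abbreviate

$$
\beta=\beta_1,\quad \nu=1-\beta_2,\quad \sigma=\sqrt{\beta_2},\quad c=\tfrac{1-\beta}{1+\beta},\quad u_t=m_{t+1},\quad z_t=D_t^{-1}u_t .
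$$

The Euclidean norm is $|\cdot|$. The inner product $\langle p,q\rangle_t=p^\top D_t^{-1}q$ has norm $\|\cdot\|_t$ and cosine $\cos_t$. We put $M_t=\|u_t\|_t^2$. Note that $D_t\succeq\sigma D_{t-1}$.

**Curvatures.** Following Fong and Yang, let $P_t=c\eta D_t^{-1/2}\nabla^2f(x_t)D_t^{-1/2}$, whose stability threshold is 2. The *active curvature* $W_{\mathrm{act},t}$ is the Rayleigh quotient of $P_t$ at $D_t^{-1/2}g_t$. We also use

$$
\widehat H_t=\int_0^1\nabla^2f(x_t-s\eta z_t)\,ds,\qquad
\overline H_t=2\int_0^1(1-s)\nabla^2f(x_t-s\eta z_t)\,ds .
$$

The *step curvature*, the *momentum cosine* and the *normalized progress* are

$$
W'_t=\frac{c\eta\,z_t^\top\overline H_tz_t}{M_t},\qquad
\rho_t=\cos_t(u_{t-1},u_t),\qquad
\Delta_t=\frac{f(x_t)-f(x_{t+1})}{\eta M_t}.
$$

At $\beta_1=0$, $W'_t$ is the zeroth-order active curvature of Fong and Yang. Taylor's formula and $(1-\beta)G_t=u_t-\beta u_{t-1}$ give

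$$
(2-W'_t)M_t=\frac{2\beta}{1+\beta}\langle u_t,u_t+u_{t-1}\rangle_t+2c\,\Delta_tM_t+2c\,\xi_t^\top z_t. \tag{1}
$$

**Rates of change.** For $t\ge2$, let $s_t$ and $\tau_t$ be the smallest nonnegative numbers such that

$$
\sum_i u_{k,i}^2\,\bigl|D_{t,i}^{-1}-D_{t-1,i}^{-1}\bigr|\le s_tM_k\qquad(|k-t|\le2), \tag{2}
$$

$$
\eta|z_t^\top(\widehat H_t-\widehat H_{t-1})z_{t-1}|\le\tau_t\sqrt{M_tM_{t-1}},\qquad
\eta|z_t^\top(\overline H_t-\widehat H_t)z_t|\le\tau_tM_t .
$$

They measure how fast the preconditioner and the Hessian change in the directions that the optimizer uses. The size of the gradient error is $N_t=\max_{|k-t|\le2}\|\xi_t\|_k$.

If $\nabla^2f$ is $L_3$-Lipschitz, the definitions give, for an absolute constant $C$,

$$
\min\{1,s_t\}\le C\sum_{|k-t|\le2}\max_i\Bigl|\log\frac{D_{k,i}}{D_{k-1,i}}\Bigr|,\qquad
\tau_t\le\frac{L_3\eta^2}{\varepsilon}\bigl(|z_t|+|z_{t-1}|\bigr). \tag{3}
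$$

## 3 Adam reverses at the edge on general objectives

### 3.1 The period-two law

Call step $t$ *$\delta$-balanced* if $M_t>0$ and the following hold.

- **Period two.** We have $\|g_{t+2}-g_t\|_t\le\delta\|g_t\|_t$. Both $\|u_{t+1}-u_{t-1}\|_t$ and $\bigl|\|u_t\|_t-\|u_{t-1}\|_t\bigr|$ are at most $\delta\|u_t\|_t$.
- **Curvature, angle and progress agree.** The numbers $2-W'_t$, $\;1+\rho_t$ and $2\Delta_t$ are within $\delta$ of one another.

**Theorem 3.1 (Period-two law).** *For each $\beta_1\in[0,1)$ there is a constant $C$ with the following property. Take any $C^2$ objective in any dimension, any trajectory, and any $T\ge2$, $F>0$ and $\delta\in(0,1)$. Put*

$$
\chi_T=\frac1T\Bigl(1+\sum_{t=2}^T\min\Bigl\{1,\ s_t+\tau_t+\frac{N_t}{\sqrt F}\Bigr\}\Bigr),\qquad \overline M_T=\frac1T\sum_{t=0}^TM_t .
$$

*Then*

$$
\frac1T\,\#\{1\le t\le T:\ M_t\ge F,\ t\text{ is not }\delta\text{-balanced}\}\ \le\ \frac{C\chi_T}{\delta^2}\log\Bigl(2+\frac{\overline M_T}{\chi_TF}\Bigr).
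$$

The proof is in Appendix B. It works for any sequence of positive diagonal matrices $D_t$, so it also covers bias-corrected Adam, AMSGrad, AdaGrad and heavy ball.

**Interpretation.** A balanced step with $\Delta_t\le\delta$ has $\rho_t\le-1+3\delta$ and $|W'_t-2|\le3\delta$. Thus a typical step either lowers the loss by a definite fraction of $\eta M_t$, or is a reversal at the edge. No convexity and no bound on the sharpness are assumed. With exact gradients, the level $F$ enters only through a logarithm.

**When $\chi_T$ is small.** Suppose $\nu\le\frac12$. If $G_{k,i}^2\le Kv_{k,i}$ for some $K\ge1$ and all $k,i$, then (3) gives $\min\{1,s_t\}\le CK\nu$ in every dimension. Without this assumption, $D_t\succeq\sigma D_{t-1}$ still gives

$$
\sum_{t=1}^T\Bigl|\log\frac{D_{t,i}}{D_{t-1,i}}\Bigr|\le T\log\frac1{\beta_2}+\log\frac{D_{T,i}}{D_{0,i}}. \tag{4}
$$

So the long-run mean of $\min\{1,s_t\}$ is $O(d\nu)$ on every trajectory of subexponential growth, however large its loss spikes are.

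### 3.2 Most steps are at the edge or nearly stationary

We now remove all trajectory-dependent quantities from the hypotheses.

**Assumption 3.2.** The objective is bounded below, $\|\nabla^2f\|\le L$, and $\nabla^2f$ is $L_3$-Lipschitz. There are $\mu>0$ and $R\in(0,\infty]$ such that

$$
f(x)-f(y)\le\frac{|\nabla f(x)|^2+|\nabla f(y)|^2}{\mu}\qquad\text{whenever }|x-y|\le R\text{ and }|\nabla f(x)|\le LR. \tag{5}
$$

Two classes satisfy (5).

- *PL objectives.* These attain their minimum $f^*$ and satisfy $f-f^*\le|\nabla f|^2/(2\mu)$. Here $R=\infty$. The class contains every convex quadratic that is bounded below, of any rank.
- *The objectives of Fong and Yang (2026, Theorem 3.5).* Here $|\nabla f|\to\infty$ at infinity and all critical points are nondegenerate, so saddles are allowed. For small $R$, the points $x,y$ in (5) lie near one of finitely many critical points $\bar x$. There $|f-f(\bar x)|\le|\nabla f|^2/\mu$ for a suitable $\mu$.

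Put

$$
\chi=1-\beta_2+L_3\eta^2/\varepsilon .
$$

We assume $\varepsilon\le\eta L$, since otherwise $\|P_t\|<1$ and the edge is out of reach. The *upper density* of a set of steps is the limit superior of the fraction of $\{1,\dots,T\}$ that it occupies.

**Theorem 3.3 (Edge or near-stationarity).** *Let Assumption 3.2 hold, and fix $\beta_1\in[0,1)$ and $\delta\in(0,1)$. There is $h>0$, depending only on $\beta_1,d,L/\mu$ and $\delta$, such that the following holds whenever $\varepsilon\le\eta L$, $\eta\le hR$ and $\chi\le h$. Along every trajectory, each step outside a set of upper density at most $\delta$ satisfies one of two alternatives.*

- ***Edge.*** $\ \|g_{t+1}+g_t\|_t\le\delta\|g_t\|_t$, $\quad|W'_t-2|\le\delta$, *and* $\ |W_{\mathrm{act},t}-2|\le\delta+\chi\|P_t\|$.
- ***Near-stationarity.*** $\ |g_t|\le\eta L\,e^{-h/\chi}$.

The proof is in Appendix C. On a quadratic that is bounded below, $\chi=1-\beta_2$ and $R=\infty$, so the learning rate can be arbitrarily large. The sharpness appears only in the product $\chi\|P_t\|$. The active curvature is therefore near 2 at edge steps even if the sharpness is far above 2, as Fong and Yang observed.

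### 3.3 Reversal recurs unless the trajectory converges

The second alternative is needed, because Fong and Yang construct trajectories that converge linearly while staying supercritical. On PL objectives, linear convergence is the only way to avoid reversal.

**Theorem 3.4 (Recurrence).** *Let $f$ be a PL objective satisfying Assumption 3.2. Fix $\beta_1\in[0,1)$ and $\delta\in(0,1)$. Let $\varepsilon\le\eta L$ and $\Gamma=\log(2\eta L/\varepsilon)$. There is $h=h(\beta_1,d,L/\mu,\delta)>0$ such that, if $\chi\Gamma^2\le h$, every trajectory satisfies one of the following. Either $g_t\to0$ exponentially fast, or the steps with*

$$
\cos_t(g_t,g_{t+1})\le-1+\delta\qquad\text{and}\qquad\min\{W_{\mathrm{act},t},W'_t\}\ge2-\delta \tag{6}
$$

*have upper density at least $h/\Gamma$.*

In particular, $\limsup_tW_{\mathrm{act},t}\ge2-\delta$ on every trajectory that does not converge. A bound in the other direction holds for the step curvature with no smallness assumption.

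**Proposition 3.5.** *Let $f\in C^2$. If $f(x_t)$ is bounded above and $\sum_tM_t=\infty$, then*

$$
\limsup_{T\to\infty}\frac{\sum_{t\le T}M_tW'_t}{\sum_{t\le T}M_t}\le2+\frac{2\beta_1}{1+\beta_1}\bigl(\beta_2^{-1/4}-1\bigr).
$$

*At $(\beta_1,\beta_2)=(0.9,0.999)$ the right side is below $2.0003$.*

*Proof.* Since $D_t\succeq\sigma D_{t-1}$,

$$
|\langle u_t,u_{t-1}\rangle_t|\le\frac{M_t+M_{t-1}}{2\sqrt\sigma}. \tag{7}
$$

Insert this in (1) and sum over $t$. The terms $\Delta_tM_t$ telescope. ∎

## 4 Gradient reversal can fail in high dimension

On quadratics, Theorem 3.1 and (4) force period two once $d(1-\beta_2)$ is small. The next result shows that $1/(1-\beta_2)$ is the right scale for the dimension.

**Theorem 4.1 (Traveling pulses).** *Let $0<\beta_1\le\beta_2<1$, let $\eta,\varepsilon,\delta>0$, and put $b=\beta_1/\sqrt{\beta_2}$. There is a matrix $H\succ0$ of dimension $d\le C(\beta_1,\delta)/(1-\beta_2)$ and condition number at most $\bigl(\frac{1+b}{1-b}\bigr)^2+\delta$ with the following property. Adam on $\frac12x^\top Hx$ has a periodic orbit along which $M_t$, $W'_t$ and $W_{\mathrm{act},t}$ are constant, and*

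$$
|g_t|\ge\frac{1-\beta_1}{3}\,\eta\|H\|,\qquad
|\cos_t(g_t,g_{t+k})|\le\delta\ \ (k=1,2),\qquad
\Bigl|W'_t-\frac{2(1-\beta_1b)}{1+\beta_1}\Bigr|\le\delta .
$$

*The Euclidean cosines obey the same bound.*

*At $(\beta_1,\beta_2)=(0.9,0.999)$ the orbit can be chosen with $W'_t<0.2$ and $W_{\mathrm{act},t}<0.62$. At these parameters, for every $W\ge0.62$, some strongly convex quadratic in dimension $d+1$ has a periodic orbit with $W_{\mathrm{act},t}\equiv W$.*

The proof is in Appendix D. The gradient is concentrated on one coordinate, and it moves to the next coordinate at each step. A coordinate has nearly lost its second moment by the time the pulse returns. Its preconditioner then jumps, so $s_t$ is large at every step.

Thus the active curvature on quadratics has no dimension-free lower bound near 2 that holds for all orbits. The upper bound that Fong and Yang prove for diagonal quadratics also fails for general ones. We do not claim that these orbits are attracting.

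## 5 Conclusion

Gradient reversal follows from the symmetry of the Hessian once the preconditioner and the Hessian change slowly along the optimizer's own directions. Adam guarantees the first condition when $d(1-\beta_2)$ is small, and it can violate it beyond that scale.

Two limits remain. Our constants are not optimized, and Theorems 3.3 and 3.4 do not certify $\beta_2=0.999$ for any given network. At network scale, Theorem 3.1 reduces the period-two law to a bound on the measurable quantity $\chi_T$. By Theorem 4.1, such a bound must use the structure of the model or the typicality of the initialization.

## A Related work

**Edge of stability.** Cohen et al. (2021) documented the phenomenon for gradient descent, and Damian et al. (2023) gave a local mechanism. Litman (2026) uses the two averaged Hessians of Section 2 and telescopes the loss. This shows that a weighted mean of the step curvature of gradient descent tends to the threshold. Proposition 3.5 adapts that argument to Adam. Litman also derives near-critical curvature from an assumption of near-periodicity, which is the property that Theorem 3.1 proves.

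**Adam at the edge of stability.** The closest work is Fong and Yang (2026), from which we take the question, the normalization and the active curvature. Cohen et al. (2025) and Regis and Chewi (2026a,b) derive continuous-time models of the oscillation. Bock and Weiß (2019) exhibit limit cycles of Adam. For RMSProp on positive definite quadratics, Loh et al. (2026) construct trapping regions and two-cycles, and they find tori and chaos numerically. Theorem 3.3 applies to such irregular orbits too, when $\beta_2$ is close enough to 1.

**Techniques.** Logarithmic convexity for symmetric evolutions is classical (Agmon and Nirenberg, 1963), as is the two-direction limit of steepest descent (Akaike, 1959). Our Wronskian identity is a form of the conformal symplecticity of momentum (França et al., 2020). The logarithmic bound on Adam's steps is standard (Défossez et al., 2022). Choosing a cyclically symmetric orbit first and fitting an objective to it follows Goujaud et al. (2023), whose heavy-ball cycles require non-quadratic objectives.

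## B Proof of Theorem 3.1

**Setting and notation.** Constants in this appendix depend only on $\beta$. Put

$$
a_t=\max\{\sqrt{M_t},\sqrt F/2\},\qquad \ell_t=\log\frac{a_t}{a_{t-1}},\qquad e_t=\sum_{|k-t|\le2}\Bigl(s_k+\tau_k+\frac{N_k}{\sqrt F}\Bigr).
$$

Let $\kappa_t=1-\cos_{t-1}(u_{t-1},u_{t+1})$ if $M_t\ge F/4$, and $\kappa_t=0$ otherwise. A cosine involving a zero vector is taken to be 0.

Subtracting consecutive momentum updates gives

$$
u_{t+1}-(1+\beta)u_t+\beta u_{t-1}=(1-\beta)\bigl(-\eta\widehat H_tz_t+\xi_{t+1}-\xi_t\bigr). \tag{8}
$$

By (2) and Cauchy–Schwarz,

$$
|\langle u_j,u_k\rangle_t-\langle u_j,u_k\rangle_{t-1}|\le s_t\sqrt{M_jM_k}\qquad(|j-t|,|k-t|\le2). \tag{9}
$$

### B.1 The Wronskian and logarithmic convexity

**Lemma B.1.** *The quantity $J_t=\langle u_{t-1},u_{t+1}\rangle_{t-1}-M_t$ satisfies*

$$
|J_t-\beta J_{t-1}|\le4e_t\,a_t(a_{t-1}+a_{t-2}).
$$

*Proof.* Pair (8) at time $t$ with $z_{t-1}$, pair (8) at time $t-1$ with $z_t$, and subtract. Since $\widehat H_t$ is symmetric,

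$$
\begin{aligned}
J_t-\beta J_{t-1}={}&\beta\bigl(\langle u_t,u_{t-2}\rangle_t-\langle u_t,u_{t-2}\rangle_{t-2}\bigr)+(1+\beta)\bigl(\langle u_t,u_{t-1}\rangle_{t-1}-\langle u_t,u_{t-1}\rangle_t\bigr)\\
&-(1-\beta)\eta\,z_t^\top(\widehat H_t-\widehat H_{t-1})z_{t-1}\\
&+(1-\beta)\bigl[z_{t-1}^\top(\xi_{t+1}-\xi_t)-z_t^\top(\xi_t-\xi_{t-1})\bigr].
\end{aligned}
$$

Bound the first line by (9) and the second by $\tau_ta_ta_{t-1}$. For the third, use $|z_j^\top\xi_k|\le a_jN_k$ and $\sqrt F\le2\min\{a_t,a_{t-1}\}$. ∎

Put $q=\sqrt{(1+\beta)/2}$, $\iota=\beta/q^2<1$ and $\lambda_0=\frac12\log(1/q)\in(0,\frac14)$. Fix an integer $k_0\ge1$ and $e_*>0$ with

$$
\frac{6\iota^{k_0}+32e_*}{1-\iota}+e_*\le\lambda_0. \tag{10}
$$

An interval of steps $I=[t_0,t_1]$ is *quiet* if $\sum_{t\in I}e_t\le e_*$. On such an interval define

$$
A_t=\max_{t_0-1\le k\le t}e^{-\lambda_0(t-k)}a_k .
$$

Let $t_*$ be the first $t\in[t_0+k_0,t_1]$ with $A_t=a_t$, or $t_1+1$ if there is none. Then

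$$
A_t=e^{-\lambda_0}A_{t-1}\qquad(t_0+k_0\le t<t_*). \tag{11}
$$

We call $[t_0,t_*)$ the *collapse phase* and $[t_*,t_1]$ the *convex phase*.

**Lemma B.2.** *There are $\epsilon_t\ge0$ with $\sum_{t=t_*}^{t_1}\epsilon_t\le\lambda_0$ such that, throughout the convex phase,*

$$
\ell_t\ge-2\lambda_0\qquad\text{and}\qquad\kappa_t\le\ell_{t+1}-\ell_t+\epsilon_t. \tag{12}
$$

*Proof.* Set

$$
j_t=3\iota^{t-t_0}+16\sum_{k=t_0+1}^t\iota^{t-k}e_k,\qquad \epsilon_t=2j_t+e_t .
$$

The bound on $\sum\epsilon_t$ follows from (10). In particular $j_t<\frac12$ on the convex phase.

We prove (12) by induction on $t$, together with

$$
a_k\le q^{-(t-k)}a_t\qquad(t_0-1\le k\le t). \tag{13}
$$

At $t=t_*$, the definition of $A_t$ gives (13) and $\ell_{t_*}\ge-\lambda_0$.

Assume (13) at time $t$. By (9), $|J_{t_0}|\le3q^{-2(t-t_0)}a_t^2$. Unrolling Lemma B.1, and using $q^{-1}+q^{-2}\le4$, gives $|J_t|\le j_ta_t^2$.

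Suppose first that $M_t\ge F/4$. Then $\langle u_{t-1},u_{t+1}\rangle_{t-1}\ge(1-j_t)a_t^2>0$. Also $\|u_{t+1}\|_{t-1}^2\le(1+e_t)M_{t+1}$ by (9). Hence

$$
(1-j_t)a_t^2\le(1+e_t)^{1/2}\,a_{t-1}a_{t+1}\,(1-\kappa_t).
$$

Taking logarithms gives the second inequality in (12). If instead $M_t<F/4$, that inequality holds because $\kappa_t=0$ and $\ell_t\le0\le\ell_{t+1}$.

Summing it from $t_*$ to $t$ gives $\ell_{t+1}\ge\ell_{t_*}-\lambda_0\ge-2\lambda_0=\log q$. This yields (13) at time $t+1$. ∎

### B.2 Counting the unbalanced steps

**Lemma B.3.** *There is $c_0>0$ such that step $t$ is $\delta$-balanced whenever $M_t\ge F$ and*

$$
Q_t:=e_t+\kappa_t+\kappa_{t+1}+\ell_t^2+\ell_{t+1}^2+\ell_{t+2}^2\le c_0\delta^2 .
$$

*Proof.* For $t-1\le k\le t+2$ we have $a_k=(1+O(\sqrt{Q_t}))a_t>\sqrt F/2$, so $a_k=\sqrt{M_k}$. For $k=t,t+1$, (9) gives

$$
\begin{aligned}
\|u_{k+1}-u_{k-1}\|_{k-1}^2&=\bigl(\|u_{k+1}\|_{k-1}-\|u_{k-1}\|_{k-1}\bigr)^2+2\kappa_k\|u_{k+1}\|_{k-1}\|u_{k-1}\|_{k-1}\\
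&=O(Q_t)M_t .
\end{aligned}
$$

By (9), the same bounds hold in $\|\cdot\|_t$, and $\|u_{t-1}\|_t=(1+O(\sqrt{Q_t}))a_t$.

The identity $(1-\beta)G_k=u_k-\beta u_{k-1}$ now gives $\|G_t\|_t\ge a_t/2$ and $\|G_{t+2}-G_t\|_t=O(\sqrt{Q_t})a_t$. The errors $\xi_t,\xi_{t+1},\xi_{t+2}$ have $\|\cdot\|_t$-norm at most $e_ta_t$. This proves the period-two conditions.

Next pair (8) with $z_t$ and use the definition of $\tau_t$:

$$
W'_t=1-\frac{\langle u_t,u_{t+1}+\beta u_{t-1}\rangle_t}{(1+\beta)M_t}+O(e_t)=1-\rho_t+O(\sqrt{Q_t}).
$$

Substitute this in (1). Since $1-\frac{2\beta}{1+\beta}=c$, we get $2\Delta_t=1+\rho_t+O(\sqrt{Q_t})$. ∎

*Proof of Theorem 3.1.* Discard the $O(1)$ steps outside $[4,T-2]$. Make each step with $e_t>e_*/2$ a piece by itself, and cut the rest greedily into quiet intervals. There are $V\le CT\chi_T$ pieces.

Fix a quiet interval $I$ and put $\Lambda_I=\log\bigl(2+\max_{t_0-1\le k\le t_1}M_k/F\bigr)$. On $[t_0-1,t_1]$, the range of $\log a_k$ has length $O(\Lambda_I)$. Let $t'$ be the first step of the convex phase with $\ell_{t'}>1$, or $t_1+1$ if there is none. We count three parts of $I$.

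1. By (11), the collapse phase has $O(\Lambda_I)$ steps.
2. On $[t',t_1]$, (12) gives $\ell_t\ge\frac34$. This part also has $O(\Lambda_I)$ steps.
3. On $[t_*,t')$ we have $|\ell_t|\le1$. By (12), $\sum_{t=t_*}^{t'-2}(\kappa_t+|\ell_{t+1}-\ell_t|)=O(1)$. Summation by parts then gives
$$
\sum_{t=t_*}^{t'-1}\ell_t^2=\sum_{t=t_*}^{t'-1}\ell_t(\log a_t-\log a_{t-1})=O(\Lambda_I).
$$
Hence $\sum_{t=t_*}^{t'-3}Q_t=O(\Lambda_I)$.

By Lemma B.3, $I$ contains $O(\Lambda_I/\delta^2)$ unbalanced steps with $M_t\ge F$. The maxima in the definitions of the $\Lambda_I$ sum to at most $2T\overline M_T$. The function $x\mapsto x\log(2+y/x)$ is increasing, so Jensen's inequality gives

$$
\sum_I\Lambda_I\le V\log\Bigl(2+\frac{2T\overline M_T}{VF}\Bigr)\le CT\chi_T\log\Bigl(2+\frac{\overline M_T}{\chi_TF}\Bigr).\qquad∎
$$

**Remark B.4.** Suppose that the gradients are exact and $M_t+M_{t-1}>0$ for all $t$. Then Lemmas B.1–B.3 hold with $F=0$ and the terms $N_k/\sqrt F$ omitted. Indeed $a_{t_*}=A_{t_*}>0$, and the proof of Lemma B.2 shows that $a_{t-1},a_{t+1}>0$ throughout the convex phase.

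## C Proofs of Theorems 3.3 and 3.4

**Setting and notation.** Constants may now depend on $\beta$, $d$ and $L/\mu$. By decreasing $h$ we may assume $\nu\le(1-\beta)/2$, so that $\beta/\sigma\le2\beta/(1+\beta)<1$. We write $\langle y_t\rangle=\limsup_T\frac1T\sum_{t\le T}y_t$. The symbols $a_t,\ell_t,\kappa_t$ refer to $F=0$. Put

$$
E_t=\sum_{|k-t|\le5}\Bigl[\max_i\Bigl|\log\frac{D_{k,i}}{D_{k-1,i}}\Bigr|+\frac{L_3\eta}{\varepsilon}\Bigl(\eta|z_k|+\frac{|g_k|}{\mu}\Bigr)\Bigr].
$$

By (3), $\min\{1,e_t\}\le CE_t$.

### C.1 Lemmas

**Lemma C.1 (Time averages).** *We have $\langle|z_t|^2\rangle\le C$, $\ \langle M_t+\|D_t\|+|g_t|\rangle\le C\eta L$, and $\langle E_t\rangle\le C\chi$.*

*Proof.* In each coordinate,

$$
|z_{t,i}|\le(\beta/\sigma)|z_{t-1,i}|+|g_{t,i}|/D_{t,i},\qquad |g_{t,i}|/D_{t,i}\le\nu^{-1/2}. \tag{14}
$$

So the steps are bounded, and $|g_t|$ and $\|D_t\|$ grow at most linearly.

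The quantity $Y_t=v_{t+1,i}+\varepsilon^2$ satisfies $Y_t\le D_{t,i}^2\le2Y_t$ and $Y_t=\beta_2Y_{t-1}+\nu(g_{t,i}^2+\varepsilon^2)$. Therefore

$$
\nu\frac{g_{t,i}^2}{D_{t,i}^2}\le\log\frac{Y_t}{\beta_2Y_{t-1}},\qquad
\sqrt{Y_t}\le\sigma\sqrt{Y_{t-1}}+\nu\Bigl(\sqrt2\,\frac{g_{t,i}^2}{D_{t,i}}+\varepsilon\Bigr). \tag{15}
$$

The first inequality telescopes to $\langle g_{t,i}^2/D_{t,i}^2\rangle\le2$. With (14), this gives $\langle|z_t|^2\rangle\le C$.

Now sum (1). Use (7), the lower bound on $f$, and $W'_tM_t\le\eta L|z_t|^2$. This gives

$$
\frac{2(1-\beta/\sqrt\sigma)}{1+\beta}\,\langle M_t\rangle\le\eta L\,\langle|z_t|^2\rangle .
$$

Since $\|g_t\|_t^2\le C(M_t+M_{t-1})$ and $1-\sigma\ge\nu/2$, the second inequality in (15) gives $\langle\|D_t\|\rangle\le C\eta L$. Also $2|g_t|\le\|D_t\|+\|g_t\|_t^2$. These bounds and (4) give $\langle E_t\rangle\le C\chi$. ∎

For a fixed step $t$, put $y_k=D_t^{1/2}z_k/a_k$ for $t-2\le k\le t+1$.

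**Lemma C.2 (Reversal and curvature).** *Let $r\ge1$ and $\omega=(r+\beta/r)/(1+\beta)$, and let $\alpha$ be sufficiently small. Suppose that $E_t\le\alpha$ and $|\ell_k-\log r|\le\alpha$ for $|k-t|\le1$.*

*(i) If $|y_k+y_{k-1}|\le\alpha$ for $|k-t|\le1$, then $\|g_{t+1}+rg_t\|_t\le C\alpha r\|g_t\|_t$, and*

$$
W'_t=(1+\omega)(1+O(\alpha)),\qquad W_{\mathrm{act},t}=(1+\omega)(1+O(\alpha))+p^\top P_tp
$$

*for some vector $p$ with $|p|\le CE_t$.*

*(ii) If $\kappa_{t-1},\kappa_t\le\alpha^2$, $P_t\succeq-\alpha I$ and $\log r\ge\lambda$ for some $\lambda\in(0,1]$, then $|y_k+y_{k-1}|\le C\alpha/\lambda$ for $|k-t|\le1$.*

*Proof.* Note that $r/2\le\omega\le r$ and $\omega-1\ge c(r-1)$. We have $|y_k|=1+O(E_t)$ and $D_t^{-1/2}u_k=a_k(y_k+O(E_t))$. Replacing $\nabla^2f(x_t)$ by $\widehat H_{t-1}$, $\widehat H_t$ or $\overline H_t$ changes $P_t$ by $O(E_t)$ in norm. So (8) gives

$$
P_ty_k=y_k-\frac{ry_{k+1}+(\beta/r)y_{k-1}}{1+\beta}+O(\omega\alpha)\qquad(k=t-1,t). \tag{16}
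$$

(i) Here (16) reads $P_ty_k=(1+\omega)y_k+O(\omega\alpha)$. The claim on $W'_t$ follows from $W'_t=y_t^\top P_ty_t+O(E_t)$. Next,

$$
(1-\beta)D_t^{-1/2}g_t/a_t=y+y',\qquad y=y_t-\beta e^{-\ell_t}y_{t-1},\qquad|y'|\le CE_t .
$$

We have $y=(1+\beta/r)y_t+O(\alpha)$ and $P_ty=(1+\omega)y+O(\omega\alpha)$. Expanding the Rayleigh quotient at $y+y'$ proves the claim on $W_{\mathrm{act},t}$, with $p=y'/|y+y'|$. Finally, $(1-\beta)D_t^{-1/2}g_{t+1}/a_t=-r(1+\beta/r)y_t+O(r\alpha)$, which gives the bound on $g_{t+1}+rg_t$.

(ii) The bounds on $\kappa$ give $y_{t+1}=y_{t-1}+O(\alpha)$ and $y_{t-2}=y_t+O(\alpha)$. Put $w=y_t+y_{t-1}$. Adding the two cases of (16) gives $P_tw=(1-\omega)w+O(\omega\alpha)$. Pair this with $w$ and use $P_t\succeq-\alpha I$ to get $(\omega-1)|w|\le C\omega\alpha$. Since $(\omega-1)/\omega\ge c\lambda/2$, the claim follows. ∎

**Lemma C.3 (Long balanced stretches reverse).** *Given $K\ge1$ and $\alpha>0$, there is an integer $n$ such that the following holds for all small enough $\vartheta>0$. Suppose that each step $k\in[t-1,t+n]$ is $\vartheta$-balanced and has $E_k\le\vartheta$. Suppose also that $\|D_t\|\le K\eta L$ and that the inequality in (5) holds for $(x_t,x_{t+n})$. Then the hypotheses of Lemma C.2(i) hold at $t$ with $r=1$.*

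*Proof.* Let $n\vartheta$ be small. On the window, $|\ell_k|\le C\vartheta$, and $M_k$ and $D_k$ are within a factor 2 of $M_t$ and $D_t$. Since $u_{k+1}$ is close to $u_{k-1}$, we also have $|\rho_{k+1}-\rho_k|\le C\vartheta$. By balance and (5),

$$
\frac\eta2\sum_{k=t}^{t+n-1}M_k(1+\rho_k-\vartheta)\le f(x_t)-f(x_{t+n})\le\frac{C\|D_t\|M_t}{\mu}\le CK\eta M_t .
$$

Hence $1+\rho_k\le C(K/n+n\vartheta)$ on the whole window. Moreover $|y_k+y_{k-1}|^2\le2(1+\rho_k)+C\vartheta$ for $|k-t|\le1$. Choose $n$ large and then $\vartheta$ small. ∎

### C.2 Proof of Theorem 3.3

Choose $\alpha$ so that the errors of order $\alpha$ in Lemma C.2(i), at $r=1$, are at most $\delta$. We discard three sets of steps $t$, each of upper density at most $\delta/3$.

1. Discard $t$ if $\|D_t\|+|g_t|>K\eta L$. By Lemma C.1 and Markov's inequality, $K=C/\delta$ suffices. Then fix $n$ and $\vartheta$ as in Lemma C.3, with $n\vartheta$ small.
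2. Discard $t$ if $\sum_{k=t}^{t+n-1}|z_k|>Cn/\delta$. Lemma C.1 applies again.
3. Put $F=\eta Le^{-2h/\chi}/(C_1K)$, where $C_1$ is a large constant. Discard $t$ if some $k\in[t-1,t+n]$ has $E_k>\chi^{2/3}$, or has $M_k\ge F$ without being $\vartheta$-balanced.

Lemma C.1 gives $\limsup\chi_T\le C\chi$ and $\limsup\overline M_T\le C\eta L$. By Theorem 3.1, the third set has upper density at most

$$
Cn\Bigl[\chi^{1/3}+\vartheta^{-2}\Bigl(h+\chi\log\frac{CK}{\chi}\Bigr)\Bigr].
$$

This is at most $\delta/3$ when $\chi\le h$ and $h$ is small. We also take $h^{2/3}\le\vartheta$.

Let $t$ be a remaining step. If $\max\{M_t,M_{t-1}\}<2F$, then

$$
|g_t|^2\le\|D_t\|\,\|g_t\|_t^2\le CK\eta LF\le(\eta L)^2e^{-2h/\chi}.
$$

This is near-stationarity.

Otherwise, one of $t-1,t$ has $M_k\ge2F$ and is therefore balanced. A balanced step $k$ of the window has $M_{k\pm1}=(1+O(\vartheta))M_k$. Since $n\vartheta$ is small, induction shows that every step of $[t-1,t+n]$ has $M_k\ge F$ and is balanced.

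For small $h$, the condition $\eta\le hR$ and items 1 and 2 give $|g_t|\le LR$ and $|x_{t+n}-x_t|\le R$. So Lemmas C.3 and C.2(i) apply with $r=\omega=1$. Since $|p|^2\le C\chi^{4/3}\le\chi$, step $t$ is at the edge. ∎

### C.3 Proof of Theorem 3.4

If $M_t=M_{t-1}=0$ for some $t$, the trajectory is stationary from then on. Otherwise Remark B.4 applies. Partition the steps up to $T$ as in Appendix B.2. By Lemma C.1, the number $V_T$ of pieces satisfies $\limsup V_T/T\le C\chi$.

**Step 1: growth of the momentum.** Put $\bar a_t=\max\{a_t,a_{t-1}\}$. By (8), $\bar a_{t+1}\le e^{C\Gamma}\bar a_t$. On a convex phase $\bar a_t\le2a_t$. So (12) gives $\ell_t\le\ell_{t+1}+1\le C\Gamma$ there, and

$$
\sum_{t=t_*}^{t_1}\bigl(\kappa_t+|\ell_{t+1}-\ell_t|\bigr)\le C\Gamma. \tag{17}
$$

Let $\ell'_t=\ell_t$ on convex phases and $\ell'_t=-\lambda_0$ elsewhere. On a quiet interval, (11) gives $A_{t_*-1}\le e^{C\Gamma-\lambda_0(t_*-t_0)}\bar a_{t_0-1}$. Also $\bar a_{t_1}\le2A_{t_*-1}\exp\bigl(\sum_{t=t_*}^{t_1}\ell_t\bigr)$. Multiplying over all pieces,

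$$
\log\bar a_T\le\sum_{t\le T}\ell'_t+C\Gamma V_T+O(1), \tag{18}
$$

where the last term does not depend on $T$.

**Step 2: which steps reverse.** Choose $\alpha$ small in terms of $\delta$. Choose $K$ so that $\mathcal D=\{t:\|D_t\|>K\eta L\}$ has upper density at most $\frac14$. Take $n,\vartheta$ from Lemma C.3. Then choose $\lambda\in(0,\lambda_0]$ much smaller than $\vartheta$, and $\vartheta'$ much smaller than $(\alpha\lambda)^2$.

Call $t$ *regular* if $[t-1,t+n+2]$ lies in one convex phase and the sum of $E_k+\kappa_k+|\ell_{k+1}-\ell_k|$ over this window is at most $\vartheta'$. By (17) and Lemma C.1, the irregular steps of convex phases have upper density at most $Cn\Gamma\chi/\vartheta'$.

The PL inequality implies that some minimizer lies within $|g_t|/\mu$ of $x_t$ (Karimi et al., 2016, Theorem 2). The Hessian there is positive semidefinite, so $P_t\succeq-E_tI$. Since $\omega\ge1$, the conclusion of Lemma C.2(i) therefore implies (6).

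A regular step $t$ satisfies (6) in each of two cases.

- If $\ell_t\ge\lambda$, apply Lemma C.2(ii) with $r=e^{\ell_t}$ and $\sqrt{\vartheta'}$ in place of $\alpha$. Then apply Lemma C.2(i).
- If $|\ell_t|<\lambda$ and $t\notin\mathcal D$, Lemma B.3 makes every step of $[t-1,t+n]$ $\vartheta$-balanced. Apply Lemmas C.3 and C.2(i).

**Step 3: conclusion.** Let $\varpi$ be the upper density of the steps satisfying (6). Let $\mathcal X$ consist of these steps and the irregular steps of convex phases. By Step 2,

$$
\ell'_t\le-\lambda+2\lambda\,\mathbf 1_{t\in\mathcal D}+C\Gamma\,\mathbf 1_{t\in\mathcal X}.
$$

Thus (18) gives

$$
\limsup_{T\to\infty}\frac{\log\bar a_T}{T}\le-\frac\lambda2+C\Gamma\varpi+\frac{Cn\Gamma^2\chi}{\vartheta'} .
$$

For small $h$, this is negative if $\chi\Gamma^2\le h$ and $\varpi<h/\Gamma$. Since $|g_t|^2\le C\|D_t\|\bar a_t^2$ and $\|D_t\|$ grows at most linearly, $g_t\to0$ exponentially in that case. ∎

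## D Proof of Theorem 4.1

**Setting and notation.** New symbols are local to this appendix. Since $b\in[\beta,\sqrt\beta]$, all constants depend only on $\beta$. Multiplying $H$, $m$, $\sqrt v$ and $\varepsilon$ by a common factor changes neither the iterates nor the conclusions. We may therefore take $\varepsilon$ as small as we like.

Fix a small $\varrho>0$. Take $n\le C(\beta,\varrho)/\nu$ so that $\sigma^n$ and $nb^n$ are both much smaller than $\varrho$. Take $\varepsilon\le\sigma^{3n}$.

In one coordinate, write $\gamma_t=\sqrt\nu\,g_t$, $U_t=\sqrt\nu\,u_t/(1-\beta)$ and $V_t=v_{t+1}$. With $\eta'=\eta(1-\beta)/\sqrt\nu$, Adam reads

$$
U_t=\beta U_{t-1}+\gamma_t,\quad V_t=\sigma^2V_{t-1}+\gamma_t^2,\quad x_{t+1}=x_t-\eta'Z_t,\quad Z_t=\frac{U_t}{\sqrt{V_t}+\varepsilon}. \tag{19}
$$

We construct a solution indexed by $\mathbb Z_{2n}=\{-n,\dots,n-1\}$ with $\gamma$ close to the unit impulse $\mathbf 1_0$. We use the norm $\|y\|_*=\sum_t(1+|t|)|y_t|$, which is submultiplicative under cyclic correlation.

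**Step 1: prescribing steps with small gradients.** Put $\zeta_t=U_t/\sqrt{V_t}$ and $\sin\phi_t=\gamma_t/\sqrt{V_t}$. The first two equations of (19) become

$$
\zeta_t=b\zeta_{t-1}\cos\phi_t+\sin\phi_t,\qquad\sqrt{V_t}=\sigma\sqrt{V_{t-1}}/\cos\phi_t. \tag{20}
$$

The first of these is solved by $\phi_t=\Phi(\zeta_t,\zeta_{t-1})$, where

$$
\Phi(y,y')=\arcsin\frac{y}{\sqrt{1+b^2y'^2}}-\arctan(by').
$$

Near the segment $\{(-y,-by):0\le y\le1\}$, the function $\Phi$ is smooth and $|\Phi|$ is bounded away from $\pi/2$. Also $\Phi(0,0)=0$.

Let $C_2=2\sum_{k\ge1}(1+k)b^{k-1}$. Consider parameters $(p,w)\in\mathbb R\times\mathbb R^n$ in the compact convex set

$$
|p-1|\le\varrho/C_2,\qquad\sum_{k=1}^n(1+k)|w_k|\le\varrho .
$$

- For $0\le t<n$, set $V_t=\sigma^{2t}$ and $\zeta_t=pb^t$. For $1\le t<n$, set $\gamma_t=0$.
- For $k=n,\dots,1$, set $\zeta_{-k}=-b^{k-1}+w_k$. Define $\phi_{-k}$, $V_{-k}$ and $\gamma_{-k}$ by (20), identifying the index $-n-1$ with $n-1$.

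We have $|\phi_{-k}|\le C(|\zeta_{-k}|+|\zeta_{-k-1}|)$. Hence $\sum_k(1+k)|\phi_{-k}|\le C$, and the product of the factors $1/\cos\phi_{-k}$ is bounded. It follows that $\sqrt{V_{-k}}\le C\sigma^n$ for $1\le k\le n$.

Finally, set $\gamma_0=\sqrt{1-\sigma^2V_{-1}}$. Since $V_t\ge\sigma^{4n}$ for all $t$,

$$
\|\gamma-\mathbf 1_0\|_*+\|Z-\zeta\|_*+|U_{-1}|\le C\sigma^n. \tag{21}
$$

**Step 2: closing the orbit.** Put $S_k=\sum_t\gamma_tZ_{t+k}$. By (21), $\|S-\zeta\|_*\le C\sigma^n$. Define a continuous map by

$$
p^+=\beta U_{-1}+\gamma_0,\qquad w_k^+=w_k-S_{-k}-S_{k-1}.
$$

Since $\zeta_{-k}+\zeta_{k-1}=w_k+(p-1)b^{k-1}$, we get

$$
|p^+-1|\le C\sigma^n,\qquad\sum_k(1+k)|w_k^+|\le\varrho/2+C\sigma^n .
$$

So the map sends the parameter set into itself, and Brouwer's theorem gives a fixed point.

At the fixed point, the equations for $U$ and $V$ hold cyclically, and $S_{-k-1}=-S_k$ for all $k$. Summing gives $(\sum\gamma_t)(\sum Z_t)=0$, so $\sum Z_t=0$. The equation for $x$ therefore has a periodic solution with $x_{-n}=0$. Summing the tails of $Z$ gives

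$$
\sum_t\Bigl|x_t-\frac{\eta'b^{|t|}}{1-b}\Bigr|\le C\eta'\varrho. \tag{22}
$$

The correlation $R_k=\sum_t\gamma_tx_{t+k}$ has increments $R_{k+1}-R_k=-\eta'S_k$. Hence $R_{-k}=R_k$.

**Step 3: the quadratic.** Let $d=2n$, and let hats denote discrete Fourier transforms. Let $H$ be the circulant matrix with eigenvalues $\widehat\gamma(\theta)/(\sqrt\nu\,\widehat x(\theta))$. By (21) and (22), these equal

$$
(1+O(\varrho))\,\frac{|1-be^{i\theta}|^2}{\eta(1-\beta)(1+b)}. \tag{23}
$$

They are real, because $\overline{\widehat\gamma}\,\widehat x=\widehat R$ is real. So $H$ is real, symmetric and positive definite, with the stated condition number.

Give coordinate $j$ at time $t$ the scalar state with index $t-j$. By the definition of $H$, its gradient is $\gamma_{t-j}/\sqrt\nu$. This is therefore an exact orbit of Adam. Each step shifts the coordinates cyclically, so $f(x_t)$, $M_t$, $W'_t$ and $W_{\mathrm{act},t}$ are constant.

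**Step 4: cosines and step curvature.** The lower bound on $|g_t|$ and the bounds on the Euclidean cosines follow from (21) and (23). For $k=1,2$ we have

$$
\nu|\langle g_t,g_{t+k}\rangle_t|\le2,\qquad\nu\|g_t\|_t^2=1+O(\varrho),\qquad\nu\|g_{t+k}\|_t^2\ge\frac{\gamma_0^2}{\sqrt{V_{-k}}+\varepsilon}\ge\frac1{C\sigma^n}.
$$

So the preconditioned cosines are $O(\sqrt\varrho)$. Next,

$$
\frac{\langle u_t,u_{t-1}\rangle_t}{M_t}=\frac{\sum_jZ_jU_{j-1}}{\sum_jZ_jU_j}=\frac{\sum_{j\ge1}b^j\beta^{j-1}}{\sum_{j\ge0}b^j\beta^j}+O(\varrho)=b+O(\varrho).
$$

Since $\Delta_t=0$, (1) gives $W'_t=2(1-\beta b)/(1+\beta)+O(\varrho)$. At the default parameters the main term is below $0.1996$.

**Step 5: active curvature.** Put $\psi_k=-\Phi(-b^{k-1},-b^k)$ and $h_k=\sin\psi_k$. The angle $\psi_k$ is the smallest positive root of $\sin\psi=b^{k-1}(1-b^2\cos\psi)$, so it decreases in $k$. Hence

$$
1-b^2\le\frac{h_k}{b^{k-1}}\le h_1=\frac{1-b^4}{1+b^4}.
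$$

Up to $O(\varrho)$ in $\ell^1$, the vector $\sqrt\nu D_t^{-1}g_t$ has entry $1$ at index $0$, entry $-h_k$ at index $-k$, and zeros elsewhere. By (23),

$$
W_{\mathrm{act},t}=\frac{b^2+(1+bh_1)^2+\sum_{k\ge1}(h_k-bh_{k+1})^2}{(1+\beta)(1+b)}+O(\varrho).
$$

At the default parameters, $b=0.90045\ldots$ and $h_1<0.2067$. The bounds on $h_k$ give $0<h_k-bh_{k+1}<0.0534\,b^{k-1}$. The three terms of the numerator are then below $0.811$, $1.407$ and $0.016$, and the denominator exceeds $3.61$. The ratio is below $0.619$.

**Step 6: every value above $0.62$.** Keep the default parameters. Add a decoupled coordinate of curvature $\lambda>2\varepsilon/(c\eta)$. On it, run the two-cycle $(-1)^tx_\star$ with $x_\star=c\eta/2-\varepsilon/\lambda$, whose preconditioner is $c\eta\lambda/2$ (Fong and Yang, 2026, Proposition 3.1). For small $\varepsilon$ and $\lambda$, the active curvature remains a constant below $0.62$.

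Put

$$
X=\sum_j(-1)^jx_j,\qquad Y=\frac1{\sqrt\nu}\sum_j\frac{(-1)^j\gamma_j}{\sqrt{V_j}+\varepsilon}.
$$

Let $\mathbf w\in\mathbb R^{d+1}$ have entry $(-1)^j$ in the old coordinate $j$, and entry $-X/x_\star$ in the new one. Then $\mathbf w$ is orthogonal to every iterate, and

$$
\mathbf w^\top D_t^{-1}g_t=(-1)^t\Bigl(Y-\frac{2X}{c\eta}\Bigr).
$$

This is nonzero. Indeed, Step 5 gives $\sqrt\nu\,Y\le1+h_1+O(\varrho)<1.3$, while (22) gives

$$
\frac{2\sqrt\nu\,X}{c\eta}=\frac{2(1+\beta)}{1+b}+O(\varrho)>1.9 .
$$

For $s\ge0$, adding $s\,\mathbf w\mathbf w^\top$ to the Hessian leaves every gradient on the orbit unchanged, so the orbit persists. It raises $W_{\mathrm{act},t}$ by a positive constant times $s$. Every value $W\ge0.62$ is therefore attained. ∎
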